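\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm o_{\Prob}}
\newcommand{\Op}{\mathrm O_{\Prob}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\renewcommand{\hat}{\widehat}
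\title{Wald Inference under Variance-Aware UCB\\with Linearly Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a two-armed variance-aware UCB policy, Fan, Han, Lv, Xu and Zhou proved that the Wald statistic of every fixed linear target is asymptotically standard normal, whether or not the pull counts are stable. We show that this conclusion does not survive a linear relation among the arm means. For every fixed finite design with an intercept whose convex hull is not a simplex, we construct bounded reward laws under which almost every fixed target has a nonstandard subsequential Wald limit, even in absolute value. A variance ratio of order $(\log T)^{-1/2}$ suffices. For the $2\times2$ factorial and many other designs, this order is sharp in the small-gap regime we study, up to a factor $\log\log T$. When the features may also vary with the horizon, two arms suffice for the Wald interval to have limiting coverage zero. In that example, any uniformly valid interval must be longer by a factor of order $\sqrt{\log\log T}$ with probability bounded away from zero. The general construction combines an approximation of the information matrix with relative error of order $(\log T)^{-1/2}$ and a geometric argument that finds an arm which the policy first samples and then abandons.
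\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an adaptive experiment on two binary factors with additive effects. Its four arms have only three free means, so an observation from one arm also carries information about the others. If the arms have different variances, it is natural to fit the model by weighted least squares, select arms by the resulting upper confidence bounds, and report Wald intervals from the same fit.

The classical justification for these intervals requires the information matrix to be asymptotically deterministic \cite{LW}. Fan et al.\ \cite{FHLXZ} found that variance-aware UCB can violate this stability condition with two unrelated arms. They also found that the violation is harmless for fixed targets: when the effective sample sizes diverge, every fixed linear combination of the two means has a standard normal Wald limit. Their nonstandard limits need coefficients that vary with the horizon.

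That result rests on a separation of scales. The count of one arm can be unstable only if its standard error is negligible next to that of the arm causing the instability. Nothing enforces such a separation when the arms share parameters. We ask two questions:
\begin{enumerate}[label=(\roman*)]
\item \emph{Scope:} For which designs and variances does Gaussian inference for fixed targets break down?
\item \emph{Severity:} How much coverage can be lost, and can another interval of comparable length restore it?
\end{enumerate}

\subsection{Model and policy}\label{sec:model}

There are $K$ arms with distinct known features $x_1,\ldots,x_K$ spanning $\R^d$. We call this collection the \emph{design}. The arms have independent i.i.d.\ reward sequences $X_{a,1},X_{a,2},\ldots$ in $[0,1]$, with means $\mu_a=\frac12+x_a^\top\theta$ and variances $\sigma_a^2$. As in \cite{FHLXZ}, the reward laws may depend on the horizon $T$. Write $\mu^*=\max_a\mu_a$, $\sigma_{\min}=\min_a\sigma_a$ and $c=c_T=\rho\log T$, where $\rho>1$ is fixed.

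Let $\bar X_{a,n}$ and $\hat\sigma_{a,n}^2$ be the mean and variance of the empirical distribution of the first $n$ rewards of arm $a$, and let $n_{a,t}$ be its count after $t$ rounds. The bonus of \cite{FHLXZ} defines an estimated precision:
\[
 \hat B_a(n)=\hat\sigma_{a,n}\sqrt{\frac cn}\vee\frac cn,\qquad
 \hat\lambda_a(n)=\frac{c}{\hat B_a(n)^2}=\frac{n}{\hat\sigma_{a,n}^2\vee(c/n)}.
\]
Set
\[
 \hat V_t=\sum_a\hat\lambda_a(n_{a,t})x_ax_a^\top,\qquad
 \hat\theta_t=\hat V_t^{-1}\sum_a\hat\lambda_a(n_{a,t})x_a\bigl(\bar X_{a,n_{a,t}}-\tfrac12\bigr).
\]
After pulling each arm once, the policy selects at round $t+1$ a maximizer of
\[
 \UCB_{a,t}=\tfrac12+x_a^\top\hat\theta_t+\sqrt c\,\|x_a\|_{\hat V_t^{-1}},
\]
with a fixed rule for ties. If $K=d$, this index equals $\bar X_{a,n_{a,t}}+\hat B_a(n_{a,t})$. Thus $K=d=2$ gives exactly the policy of \cite{FHLXZ}. For $u\neq0$, the Wald statistic of the target $u^\top\theta$ is
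\[
 W_T(u)=\frac{u^\top(\hat\theta_T-\theta)}{\hat s_T(u)},\qquad \hat s_T(u)=\|u\|_{\hat V_T^{-1}}.
\]

The design has an \emph{intercept} if some $e\in\R^d$ satisfies $x_a^\top e=1$ for all $a$. The index is strictly convex in the feature on this hyperplane, so only vertices of the convex hull of the design are selected after initialization. If the hull is a simplex, the means of these vertices satisfy no linear relation. Our main result covers all other designs with an intercept.

\subsection{Overview of the results}

\paragraph{Fixed targets.}
Fix any design with an intercept whose convex hull is not a simplex. Theorem~\ref{thm:failure} gives reward laws with
\[
 \sigma_{\min}^2\asymp c_T^{-1/2}
\]
for which, along a subsequence, $|W_T(u)|$ has a limit different from $|N(0,1)|$ for almost every fixed $u$. For comparison, two unrelated arms are stable unless their variance ratio is $O(c_T^{-3/2})$ along a subsequence, and fixed targets remain Gaussian even then \cite[Theorems~2.3 and~3.1]{FHLXZ}.

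The exponent $1/2$ cannot be improved in the gap regime of the construction. If the matrices $x_ax_a^\top$ are linearly independent and $\sigma_{\min}^2\sqrt{c_T}/\log c_T\to\infty$, then the Gaussian approximation holds uniformly in $u$ (Theorem~\ref{thm:valid}).

\paragraph{Interval lengths.}
Theorem~\ref{thm:length} considers two arms and one parameter, with one feature depending on $T$. The Wald statistic diverges like $\sqrt{2\log\log T}$, although both effective sample sizes grow polynomially. Changing the estimator does not help. An interval with uniform coverage $1-\alpha$ must span nearly $\sqrt{2\log\log T}$ standard errors with probability at least $1/2-\alpha-o(1)$.

\subsection{Related work}

\paragraph{Stability of optimistic policies.}
Deterministic approximations for canonical UCB are given in \cite{KZ,KhZ,HKZ}. For unweighted LinUCB, Fan, Tan and Wei \cite{FTW} prove stability and asymptotic normality on the unit ball, and Liu, Tan and Xu \cite{LTX} obtain optimal-design limits when the gaps are small. We need to follow the allocation after the gaps begin to matter, and with an error of the same order as the sampling noise. Other known sources of instability include minimax-optimal exploration \cite{PK,CL} and misspecification \cite{GX}. Our model is correctly specified and uses the usual logarithmic exploration level.

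\paragraph{Heteroscedastic linear bandits.}
Our policy is a version of weighted linear UCB \cite{KK,ZGS} with estimated variances. Kirschner and Krause \cite{KK} observed that the UCB rule has no preference for the less noisy of two actions with the same feature, and Zhao et al.\ \cite{ZJW} give another limitation of weighted UCB for regret. The observation of \cite{KK} underlies our use of the variances as sampling costs.

\paragraph{Lower bounds for adaptive inference.}
Khamaru et al.\ \cite{KDLMW} prove minimax lower bounds on interval lengths for general adaptive linear regression. Theorem~\ref{thm:length} instead concerns data collected by the policy above. Its mixture of likelihood ratios follows a classical idea from sequential testing \cite{Far,Rob}.

\paragraph{Asymptotic notation.}
We write $\|x\|_A^2=x^\top Ax$, $\ip AB=\tr(A^\top B)$, and $\preceq$ for the semidefinite order. Unmarked norms are Euclidean or Frobenius. The symbols $\lesssim$ and $\asymp$ hide constants independent of $T$, and inequalities are asserted for sufficiently large $T$. Throughout, $\eta=c^{-1/2}$.

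\paragraph{Organization.}
Section~\ref{sec:allocation} describes the allocation. Section~\ref{sec:inference} treats linear targets for a fixed design, and Section~\ref{sec:length} gives the lower bound on interval lengths. Section~\ref{sec:discussion} lists the remaining questions. Proofs are in the appendix.

\section{The allocation}\label{sec:allocation}

In this section and the next, the design is fixed and has an intercept. Fix $g\in\R^d$ such that the numbers $g_a=x_a^\top g$ have minimum zero. We assume
\begin{equation}\label{eq:local}
 \mu^*-\mu_a=\{1+O(\eta)\}\Delta g_a,\qquad \Delta\asymp\sqrt{c/T},\qquad \sigma_{\min}^2\geq1/c.
\end{equation}
The gaps thus have the scale of the critical window in \cite{FHLXZ}. Let
\[
 N=\{k\in\R^d:x_a^\top k=0\text{ whenever }g_a=0\}.
\]
The first condition in \eqref{eq:local} says that $\mu^*-\mu_a=\Delta x_a^\top(g-\eta k)$ for a bounded sequence $k\in N$.

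\subsection{Balancing weights}

We run the policy past round $T$ with the same $c$ and measure its progress by the largest index. Define
\[
 L_t=\frac{\max_a\UCB_{a,t}-\mu^*}{\Delta},\qquad
 \tau(r)=\min\{t\geq K:L_t\leq r\},\qquad R_T=\min_{K\leq t\leq T}L_t.
\]
The normalized weights and information matrix are
\[
 \omega_a=\frac{\Delta^2}{c\sigma_a^2},\qquad w_{a,t}=\omega_an_{a,t},\qquad
 \Lambda_t=\sum_aw_{a,t}x_ax_a^\top,\qquad \Sigma_t=\Lambda_t^{-1}.
\]
A unit of weight costs a number of rounds proportional to the variance of its arm:
\begin{equation}\label{eq:budget}
 t=\frac c{\Delta^2}\sum_a\sigma_a^2w_{a,t}.
\end{equation}
Without estimation errors, the normalized index of arm $a$ is $\|x_a\|_{\Sigma_t}-g_a$. This suggests the following deterministic path, which does not depend on the variances. Put $H(r)=\sum_a(r+g_a)^{-2}x_ax_a^\top$.

\begin{proposition}\label{prop:path}
There are nonincreasing, locally Lipschitz functions $w_a^\star:(0,\infty)\to[0,\infty)$ such that $\Lambda^\star(r)=\sum_aw_a^\star(r)x_ax_a^\top$ and $\Sigma^\star(r)=\Lambda^\star(r)^{-1}$ satisfy:
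\begin{enumerate}[label=(\roman*)]
\item $\|x_a\|_{\Sigma^\star(r)}\leq r+g_a$, and $w_a^\star$ is constant near any $r$ at which this is strict;
\item $w_a^\star(r)\leq(r+g_a)^{-2}$ and $H(r)/K\preceq\Lambda^\star(r)\preceq H(r)$;
\item for some $r_1>0$, $-r(w_a^\star)'(r)\geq w_a^\star(r)$ for all $r>r_1$;
\item as $r\to\infty$, $r^2\Lambda^\star(r)$ converges to a positive definite matrix $\sum_a\pi_ax_ax_a^\top$, where $\pi_a\geq0$ does not depend on $g$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:path}. The weights in (iv) are proportional to a $D$-optimal design. By monotonicity, $\Sigma^\star(0)=\lim_{r\downarrow0}\Sigma^\star(r)$ exists.

\subsection{The approximation error}

Let $\delta(r)=\|H(r)^{-1/2}\{\Lambda_{\tau(r)}-\Lambda^\star(r)\}H(r)^{-1/2}\|$.

\begin{proposition}\label{prop:track}
Under \eqref{eq:local}, there are events $\cE_T$ with $\Prob(\cE_T)\to1$ such that
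\[
 \E[\delta(r)^2;\cE_T]\leq C\eta^2\{1+\log_+(1/r)\}^2,\qquad 1/c\leq r\leq c.
\]
The constant $C$ depends only on the design, $g$, and the bound on $k$.
\end{proposition}

We prove this in Appendix~\ref{app:track}. At a fixed level $r$, the error is $\Op(\eta)$ with no logarithmic loss. This precision matters because a relative change of order $\eta$ in the gaps cannot be detected consistently from the data.

\subsection{Abandoned arms}

With unrelated arms, every balancing weight increases as $r$ decreases. With linearly dependent arms, one of them can stop.

\begin{example}\label{ex:factorial}
In the $2\times2$ factorial, take features $(1,i,j)$ and normalized gaps $i+j$ for $i,j\in\{0,1\}$. Suppose that the first three arms have independent estimates with confidence widths $r$, $r+1$ and $r+1$. The relation $\mu_{11}=\mu_{10}+\mu_{01}-\mu_{00}$ gives the fourth arm a width $\{r^2+2(r+1)^2\}^{1/2}$. This is below $r+2$ exactly when $r<1$.
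\end{example}

In general, set
\begin{equation}\label{eq:q}
 q_a=g_a^2-\|x_a\|_{\Sigma^\star(0)}^2=x_a^\top\{gg^\top-\Sigma^\star(0)\}x_a\geq0.
\end{equation}

\begin{proposition}\label{prop:abandon}
If the convex hull of the design is not a simplex, then $d\geq3$, and $g$ and $r_0>0$ can be chosen so that $\dim N=2$,
\[
 \|x_a\|_{\Sigma^\star(r_0)}<g_a\ \text{ whenever }q_a>0,\qquad
 Q:=\sum_aq_aw_a^\star(r_0)>0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:abandon}. The arms with $q_a>0$ collect positive total weight before level $r_0$ and none afterwards.

\section{Wald inference for linear targets}\label{sec:inference}

\subsection{Fixed linear targets}

\begin{theorem}\label{thm:failure}
Fix a design with an intercept whose convex hull is not a simplex. For every sufficiently small $b>0$, there are reward laws satisfying \eqref{eq:local} with $\sigma_{\min}^2\sim b/\sqrt{c_T}$, and a subsequence of horizons, with the following property. For Lebesgue-almost every fixed $u\in\R^d$,
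\[
 W_T(u)\dto W(u),\qquad\text{where }|W(u)|\text{ does not have the law of }|N(0,1)|.
\]
\end{theorem}

For each such target, the two-sided Wald interval therefore has incorrect limiting coverage at some nominal level. The proof is in Appendix~\ref{app:failure}. Here we give the reward laws and the reason for the failure.

Take $g$ and $Q$ from Proposition~\ref{prop:abandon}, fix $\kappa>0$ with $\kappa\max_aq_a<1/16$, and set
\begin{equation}\label{eq:instance}
 \sigma_a^2=\kappa q_a+b\eta,\qquad \Delta^2=\frac{\kappa Qc}{T},\qquad
 X_{a,i}\in\bigl\{\tfrac12-\Delta g_a\pm\sigma_a\bigr\}.
\end{equation}
Under $\Prob_0$, the two values are equally likely. For $k\in N$, let $\Prob_k$ have the same supports and parameter $\theta=-\Delta(g-\eta k)$. This changes the variances by $O(1/T)$. The theorem holds under $\Prob_k$ for some fixed $k$.

By \eqref{eq:budget} and Proposition~\ref{prop:track}, the noisy arms demand $T+\Op(\eta T)$ rounds before they are abandoned. Whether this demand exhausts the budget depends on the estimation errors. If it does not, order $\eta T$ rounds remain for arms with variance $b\eta$. These rounds are a vanishing fraction of the sample, but they carry information of order $T/b$. The estimation errors thus affect the final standard errors at first order. We show that the resulting distortions cannot cancel for every $k$.

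\begin{remark}
The failure is not caused by small samples or variance estimation. Let $V_T=\sum_an_{a,T}x_ax_a^\top/\sigma_a^2$. The quantity $\sigma_a^4/\|x_a\|_{V_T^{-1}}^2$, which for $K=d$ is the effective sample size $n_{a,T}\sigma_a^2$, is at least of order $T/c^2$ with probability tending to one. Computing the final estimate and standard error with the true variances gives the same limits. Both facts follow from Lemma~\ref{lem:apriori}.
\end{remark}

\subsection{The variance boundary}

\begin{theorem}\label{thm:valid}
Assume \eqref{eq:local}, and suppose that the matrices $x_ax_a^\top$ are linearly independent. If
\[
 \frac{\sigma_{\min}^2\sqrt{c_T}}{\log c_T}\to\infty,
\]
then there are deterministic $r_T$ with $\Lambda^\star(r_T)^{-1/2}\Lambda_T\Lambda^\star(r_T)^{-1/2}\pto I_d$, and
\[
 \sup_{u\neq0}\sup_{z\in\R}|\Prob\{W_T(u)\leq z\}-\Phi(z)|\to0,
\]
where $\Phi$ is the standard normal distribution function.
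\end{theorem}

We prove this in Appendix~\ref{app:valid}. The independence condition holds for Example~\ref{ex:factorial} and for generic designs with $K\leq d(d+1)/2$. When such a design is not a simplex, the two theorems locate the critical variance up to a factor $\log\log T$. At this resolution, fixed-target inference and uniform inference have the same threshold.

\section{Interval lengths with two arms}\label{sec:length}

We now allow a feature to depend on $T$ and drop the intercept. Let $z=z_T\to\infty$ satisfy $z\leq\sqrt{2\log\log T}-1$. Take $K=2$, $d=1$ and
\[
 x_1=-1,\qquad x_2=\frac{\sqrt c-z}{\sqrt c+z},\qquad \sigma_1=T^{-1/10},\qquad \sigma_2=\tfrac12.
\]
For $0\leq\theta\leq T^{-1/2}$, let $\Prob_\theta$ give arm $a$ the two values $\frac12\pm\sigma_a$ with mean $\frac12+x_a\theta$. Inference for either arm mean, or for their difference, is equivalent to inference for $\theta$.

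\begin{theorem}\label{thm:length}
In this model:
\begin{enumerate}[label=(\roman*)]
\item Under $\Prob_0$, we have $n_{a,T}\sigma_a^2\pto\infty$ for both arms and $W_T(1)-z_T\pto0$. In particular, the Wald interval has limiting coverage zero at every fixed nominal level.
\item Let $C_T$ be any interval computed from the observed data such that
\[
 \liminf_T\inf_{0\leq\theta\leq T^{-1/2}}\Prob_\theta(\theta\in C_T)\geq1-\alpha.
\]
Then, for every $\gamma>0$,
\[
 \liminf_T\Prob_0\bigl\{\operatorname{length}(C_T)\geq(1-\gamma)z_T\,\hat s_T(1)\bigr\}\geq\tfrac12-\alpha.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:length}. Arm 2 has the larger index exactly when $\hat\theta_t\hat V_t^{1/2}>z$. The policy therefore samples the precise arm until the Wald statistic at zero reaches $z$. By then, the noisy arm can absorb the remaining budget while hardly changing the fit. Although the horizon is fixed, the policy has in effect stopped at significance.

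\section{Discussion}\label{sec:discussion}

The fixed-target theorem of \cite{FHLXZ} extends to no design with an intercept whose vertices are linearly dependent. Our proof does not identify the nonstandard limits or the exceptional targets. It therefore does not decide whether a particular contrast undercovers at a particular level. Doing so would require the limit law of $\eta^{-1}\{\Lambda_{\tau(r)}-\Lambda^\star(r)\}$.

Theorem~\ref{thm:valid} leaves a factor $\log\log T$, and it is restricted to the gaps in \eqref{eq:local} and to designs whose information matrix determines the weights. We also do not know whether zero coverage, as in Theorem~\ref{thm:length}, is possible for a fixed finite design.

\appendix

\section{Proofs for Section~\ref{sec:allocation}: The allocation}

\subsection{Proof of Proposition~\ref{prop:path}}\label{app:path}

\begin{proof}
Given $r>0$ and $w^0\in[0,\infty)^K$, maximize
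\begin{equation}\label{eq:program}
 \log\det\Lambda-\sum_aw_a(r+g_a)^2,\qquad \Lambda=\sum_aw_ax_ax_a^\top,
\end{equation}
over $w\geq w^0$. The objective is concave and tends to $-\infty$ at infinity. Its maximizers form a nonempty compact convex set, characterized by
\begin{equation}\label{eq:kkt}
 \|x_a\|_{\Lambda^{-1}}\leq r+g_a,\qquad\text{with equality if }w_a>w_a^0.
\end{equation}
The inequality is equivalent to $(r+g_a)^{-2}x_ax_a^\top\preceq\Lambda$. Equality implies $w_a\leq(r+g_a)^{-2}$, because $w_a\|x_a\|_{\Lambda^{-1}}^2\leq1$. Hence a maximizer satisfies (ii) whenever $w_a^0\leq(r+g_a)^{-2}$ for all $a$.

\emph{Large levels.} Take $w^0=0$, and let $w^\star(r)$ be the maximizer of least norm. By \eqref{eq:kkt}, it is a semialgebraic function of $r$. A semialgebraic function of one variable is eventually zero or has a convergent Puiseux expansion at infinity \cite{BCR}. Since $w_a^\star\leq r^{-2}$, in the second case $-r(w_a^\star)'/w_a^\star$ has a limit of at least $2$. This gives (iii) for large $r_1$.

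As $r\to\infty$, each limit point of the bounded vector $r^2w^\star(r)$ maximizes $\log\det\Lambda-e^\top\Lambda e$ over nonnegative weights. This objective does not involve $g$ and is strictly concave in $\Lambda$, which proves (iv).

\emph{Small levels.} We continue below $r_1$ by a catching-up scheme of the type introduced by Moreau \cite{Mor}. Starting from $w^\star(r_1)$, decrease $\log r$ in steps of size $h$. At each step, maximize \eqref{eq:program} with the preceding weights as $w^0$. Let $\Lambda_j$ and $v_j=re+g$ be the values at step $j$, and let $D=\Lambda_{j+1}-\Lambda_j$. Applying \eqref{eq:kkt} at both steps gives
\[
 \tr(D\Lambda_j^{-1}D\Lambda_{j+1}^{-1})=\ip D{\Lambda_j^{-1}-\Lambda_{j+1}^{-1}}
 \leq\ip D{v_jv_j^\top-v_{j+1}v_{j+1}^\top}.
\]
On a compact range of $r$, (ii) now gives $\|D\|\leq Ch$. The increments of the weights are nonnegative and sum to $e^\top De\leq Ch$. By Arzel\`a--Ascoli, the interpolated weights have a locally uniform subsequential limit as $h\downarrow0$, which is locally Lipschitz. The inequalities in (i) and (ii) pass to the limit. If the inequality in (i) is strict at $r$, it is strict near $r$ for all small $h$, so the corresponding weight is constant there.
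\end{proof}

\subsection{Bounds along the policy}

Let $S_{a,n}=\sum_{i\leq n}(X_{a,i}-\mu_a)$ and $S_{a,n}^{(2)}=\sum_{i\leq n}\{(X_{a,i}-\mu_a)^2-\sigma_a^2\}$. Let $\cE_T$ be the event that
\begin{equation}\label{eq:event}
 |S_{a,n}|\vee|S_{a,n}^{(2)}|\leq c^{1/4}\sigma_a\sqrt n+\sqrt c\qquad\text{for all $a$ and all }n\leq T^2.
\end{equation}
The summands are bounded by one and have variance at most $\sigma_a^2$. The maximal Bernstein inequality on dyadic blocks gives $\Prob(\cE_T^c)\lesssim e^{-3\sqrt c/14}\log T\to0$.

Define
\[
 m_t=\sum_a\frac{\omega_aS_{a,n_{a,t}}}{\Delta}x_a,\qquad \eps_t=\Sigma_tm_t,\qquad
 \hat\eps_t=\frac{\hat\theta_t-\theta}{\Delta},\qquad \hat\Lambda_t=\frac{\Delta^2}{c}\hat V_t.
\]
Thus $m_t$ is a martingale with predictable covariance $\eta^2\Lambda_t$, and $\Delta\eps_t$ is the estimation error when the true variances are used. Call $(t,r)$ \emph{admissible} if $1/c\leq r\leq T^{1/4}$, $t\geq\tau(r)$, and $L_j\geq r$ for all $K\leq j<t$.

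\begin{lemma}\label{lem:apriori}
Assume \eqref{eq:local}. On $\cE_T$, uniformly over admissible pairs and with $H=H(r)$,
\begin{gather}
 w_{a,t}\leq2(r+g_a)^{-2},\qquad H/(3K)\preceq\Lambda_t\preceq2H,\label{eq:order}\\
 \|\eps_t\|_H=o(1),\qquad\|\hat\eps_t-\eps_t\|_H\leq T^{-1/5},\qquad\pm(\hat\Lambda_t-\Lambda_t)\preceq T^{-1/5}H.\label{eq:oracle}
\end{gather}
These bounds use \eqref{eq:event} only for rewards observed by round $t$. Moreover, on $\cE_T$ we have $T<\tau(1/c)<T^2$ and $R_T\lesssim1$, and $(T,R_T)$ is admissible.
\end{lemma}

\begin{proof}
Let $B_a(n)=\sigma_a\sqrt{c/n}\vee(c/n)$. We begin as in \cite[Lemma~D.3]{FHLXZ}. By \eqref{eq:event}, $|\bar X_{a,n}-\mu_a|=o(B_a(n))$ uniformly in $n$. For $n\leq c$, both bonuses equal $c/n$. For $n>c$, we have $|\hat\sigma_{a,n}^2-\sigma_a^2|=o(B_a(n))$. Hence $\hat B_a(n)/B_a(n)\to1$ uniformly. Weighted least squares is a projection, so
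\[
 \|\hat\eps_t\|_{\hat\Lambda_t}^2\leq\sum_a\frac{(\bar X_{a,n_{a,t}}-\mu_a)^2}{\hat B_a(n_{a,t})^2}=o(1).
\]
For $t\leq T^2$, the normalized index of arm $a$ is therefore
\begin{equation}\label{eq:index}
 -g_a+x_a^\top(\eta k+\hat\eps_t)+\|x_a\|_{\hat\Lambda_t^{-1}}
 =-\{1+o(1)\}g_a+\{1+o(1)\}\|x_a\|_{\hat\Lambda_t^{-1}}.
\end{equation}

Suppose that arm $a$ is selected from count $n$ with normalized index at least $r$. Since $\|x_a\|_{\hat\Lambda^{-1}}\leq\hat B_a(n)/\Delta$, we obtain $B_a(n)\geq\{1-o(1)\}\Delta(r+g_a)$. Both branches of $B_a$ give $n\omega_a\leq\{1+o(1)\}(r+g_a)^{-2}$; for the second, use $\Delta(r+g_a)/\sigma_a^2\to0$. One more pull adds $\omega_a\lesssim c/T$. This proves the upper bounds in \eqref{eq:order}. With \eqref{eq:budget}, it gives $t\lesssim T/r^2$, so round $T^2$ is never reached.

Next, $|\hat\lambda_a(n)-n/\sigma_a^2|\leq c^8\sqrt n$. For $n\leq c^4$, both terms are at most $c^7$. For $n>c^4$, we have $|\hat\sigma_{a,n}^2-\sigma_a^2|\lesssim\sqrt{c/n}=o(\sigma_a^2)$ and $c/n=o(\sigma_a^2)$, so the difference is $O(c^{5/2}\sqrt n)$. Consequently,
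\[
 \|\hat\Lambda_t-\Lambda_t\|\lesssim\frac{c^8}{r\sqrt T},\qquad
 \|\hat\Lambda_t\hat\eps_t-m_t\|\lesssim\frac{c^9}{\sqrt T}.
\]
The smallest eigenvalue of $H$ is at least of order $(1+r)^{-2}$. Both errors are thus $O(c^9T^{-1/4})$ in coordinates where $H=I_d$.

At round $\tau(r)$, \eqref{eq:index} gives $\|x_a\|_{\hat\Lambda^{-1}}\leq\{1+o(1)\}(r+g_a)$ for every arm. Hence $\hat\Lambda_{\tau(r)}\succeq H/(2K)$ and $\Lambda_t\succeq\Lambda_{\tau(r)}\succeq H/(3K)$. The identity
\[
 \hat\eps_t-\eps_t=\Sigma_t\{\hat\Lambda_t\hat\eps_t-m_t-(\hat\Lambda_t-\Lambda_t)\hat\eps_t\}
\]
now completes the proof of \eqref{eq:oracle}. Finally, $\sum_aw_{a,t}=e^\top\Lambda_te\asymp r^{-2}$, so $T\sigma_{\min}^2/r^2\lesssim\tau(r)\lesssim T/r^2$. This gives the last assertions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}

\begin{proof}
The argument adapts the energy estimate for reflected diffusions \cite{Tan} to the geometry of $\log\det$.

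Fix a target level in $[1/c,c]$. Start from $r=T^{1/4}$ and $t=\tau(r)$. When $L_t<r$, lower $r$ continuously with $t$ fixed. When $L_t\geq r$, make one pull with $r$ fixed. End when $r$ reaches the target, at which point $t=\tau(r)$. Every pair visited is admissible. We stop earlier if a pull makes the observed rewards violate \eqref{eq:event}; the bounds \eqref{eq:order} still hold just after that pull. If a violation precedes the starting round, all processes below are set to zero.

Suppress $t$ and $r$, and define
\begin{gather*}
 G=\Lambda-\Lambda^\star,\qquad\Gamma=\Sigma^\star-\Sigma,\qquad
 v^\star=re+g,\qquad v=v^\star-\eta k-\eps,\qquad s=\|\eps\|_H+\eta\|k\|_H,\\
 J=\tr(\Sigma^\star\Lambda+\Sigma\Lambda^\star)-2d,\qquad
 \cV=\tfrac12J+\ip{vv^\top-v^\star v^{\star\top}}G.
\end{gather*}
Write $\delta=\|H^{-1/2}GH^{-1/2}\|$. Both $\Lambda$ and $\Lambda^\star$ are comparable to $H$. Also, $\|re\|_H^2\leq\|v^\star\|_H^2=K$, and $\|k\|_H\leq C$ because $k\in N$. Therefore
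\begin{equation}\label{eq:V}
 J=\tr(\Sigma^\star G\Sigma G)=\ip{\Gamma\Lambda\Gamma}{\Lambda^\star}\asymp\delta^2,\qquad
 |\cV-J/2|\leq C(\delta s+s^2).
\end{equation}

\emph{Lowering the level.} Let a dot denote differentiation in $\ell=\log(r_1/r)$. Direct differentiation gives, almost everywhere,
\[
 \dot\cV=\ip{\Sigma-vv^\top}{\dot\Lambda^\star}-\ip{\Sigma^\star-v^\star v^{\star\top}}{\dot\Lambda^\star}
 -\tfrac12\ip{\Gamma\Lambda\Gamma}{\dot\Lambda^\star}+2re^\top G(v^\star-v).
\]
The second term vanishes by Proposition~\ref{prop:path}(i). All normalized indices are at most $r$, so \eqref{eq:oracle} and the left side of \eqref{eq:index} give $x_a^\top(\Sigma-vv^\top)x_a\leq CT^{-1/5}(r+g_a)^2$. Moreover, $\sum_a\dot w_a^\star(r+g_a)^2=\frac d{d\ell}\log\det\Lambda^\star$. The third term is nonpositive, and for $\ell<0$ it is at most $-J/2$ because $\dot\Lambda^\star\succeq\Lambda^\star$. Thus
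\begin{equation}\label{eq:level}
 \dot\cV\leq-\tfrac12J\,\mathbf 1\{\ell<0\}+C\delta s+CT^{-1/5}\frac d{d\ell}\log\det\Lambda^\star.
\end{equation}

\emph{Making a pull.} Suppose that arm $a$ is selected. Put $x=x_a$, $\omega=\omega_a$ and $p=\omega\|x\|_\Sigma^2\leq T^{-1/5}$. A superscript $+$ denotes the value after the pull. Let $\zeta$ be the centered reward divided by $\Delta$, so that $\omega^2\E\zeta^2=\eta^2\omega$. Then
\[
 \Sigma^+=\Sigma-\frac{\omega\Sigma xx^\top\Sigma}{1+p},\qquad
 v^+-v=-\frac{\omega(\zeta-x^\top\eps)}{1+p}\Sigma x.
\]
Using $\Sigma^\star-\Sigma\Lambda^\star\Sigma=2\Gamma-\Gamma\Lambda^\star\Gamma$, we obtain
\begin{align*}
 \cV^+-\cV={}&\omega x^\top(\Sigma^\star-v^\star v^{\star\top})x+\omega x^\top(vv^\top-\Sigma)x
 -\tfrac\omega2\|\Gamma x\|_{\Lambda^\star}^2+O(p^2)\\
 &+2v^\top G^+(v^+-v)+(v^+-v)^\top G^+(v^+-v).
\end{align*}
The first term is nonpositive. The second is at most $CT^{-1/5}p$, since the selected arm has normalized index at least $r$. As $G\Sigma=\Lambda^\star\Gamma$, the last line has conditional mean
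\[
 2\omega(x^\top\eps)\,v^\top\Lambda^\star\Gamma x+O(p\eta^2+p^2)
 \leq\tfrac\omega2\|\Gamma x\|_{\Lambda^\star}^2+C\omega(x^\top\eps)^2+Cp\eta^2.
\]
It follows that
\begin{equation}\label{eq:pull}
 \E[\cV^+-\cV\mid\text{past}]\leq Cp(s^2+\eta^2).
\end{equation}

\emph{Summation.} Consider the part of the path on which $\ell$ lies in a given unit interval. Each pull multiplies $\det\Lambda$ by $1+p$. By \eqref{eq:order}, the sum of $p$ over this part is at most $C$, and so is the increase of $\log\det\Lambda^\star$. Also,
\[
 s^2\leq C\eta^2+C\sum_a(r+g_a)^2(\omega_aS_{a,n_{a,t}}/\Delta)^2,\qquad \omega_an_{a,t}\leq2(r+g_a)^{-2}.
\]
Doob's inequality gives $\E\sup s^2\leq C\eta^2$ on this part of the path.

Let $\phi(\ell)=\exp(\ell/2)$ for $\ell\leq0$ and $\phi(\ell)=1/(1+\ell)$ for $\ell>0$. Let $\psi(\ell)=\exp(\ell/2)\wedge1\geq\phi(\ell)$. Apart from the last term in \eqref{eq:level}, the derivative of $\phi\cV$ is at most
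\[
 \phi(-J/4+C\delta s+Cs^2)\quad(\ell<0),\qquad
 -\phi^2J/2+C\phi\delta s+Cs^2\quad(\ell>0).
\]
Both expressions are at most $C\psi s^2$. The initial value of $\phi\cV$ is $O(T^{-1/8})$. Sum these bounds and \eqref{eq:pull} over unit intervals. There are fewer than $T^2$ pulls, so optional stopping applies. By \eqref{eq:V}, $\cV+Cs^2\geq J/4\geq0$ at the final state, and on $\cE_T$ this state is at the target level. Hence, at that level,
\[
 \phi(\ell)\,\E[J;\cE_T]\leq CT^{-1/8}+C\eta^2\int_{-\infty}^{\ell}\psi(y)\,dy.
\]
Dividing by $\phi(\ell)$ proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:abandon}}\label{app:abandon}

We first describe $\Sigma^\star(0)$. By Proposition~\ref{prop:path}(i), it annihilates $N^\perp=\operatorname{span}\{x_a:g_a=0\}$, so its range lies in $N$. For $g_a>0$, the weight $w_a^\star(r)$ has a finite limit $w_a^\star(0)$. Put $A=\sum_{a:g_a>0}w_a^\star(0)x_ax_a^\top$. For $k\in N$, we have $\Lambda^\star(r)k\to Ak$ as $r\downarrow0$, and hence
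\begin{equation}\label{eq:A}
 \Sigma^\star(0)Ak=k.
\end{equation}
Thus $A$ is positive definite on $N$, and $\|u\|_{\Sigma^\star(0)}=0$ exactly when $u\in N^\perp$. We write $\Lambda^\star(0)k=Ak$ for $k\in N$.

\begin{proof}[Proof of Proposition~\ref{prop:abandon}]
The convex hull has dimension $d-1$. Since it is not a simplex, $d\geq3$ and it has more than $d$ facets. These facets correspond to the vertices of the polytope
\[
 P^*=\Bigl\{h:x_a^\top h\geq0\text{ for all }a,\ \sum_ax_a^\top h=1\Bigr\}.
\]
Choose a basis among the features with $\pi_a>0$. Every vertex of $P^*$ is positive on some member of this basis. By the pigeonhole principle, there is an arm $a$ with $\pi_a>0$ such that $h\mapsto x_a^\top h$ is positive at two vertices. It is then positive at both ends of an edge $[h_1,h_2]$. Indeed, a vertex that does not maximize this function has an improving edge; if both vertices maximize it, the maximizing face contains an edge.

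Take $g=h_1+h_2$. The constraints tight on the whole edge are those with $g_i=0$. Hence $N=\operatorname{span}\{h_1,h_2\}$, and $\min_ig_i=0$ because $d\geq3$. One further constraint is tight at each endpoint. This gives arms $i,j$ with $x_i^\top h_1>0=x_i^\top h_2$ and $x_j^\top h_2>0=x_j^\top h_1$. Modulo $N^\perp$, the features $x_i,x_j$ are linearly independent and $x_a=p_ix_i+p_jx_j$ with $p_i,p_j>0$. The strict triangle inequality gives
\[
 \|x_a\|_{\Sigma^\star(0)}<p_i\|x_i\|_{\Sigma^\star(0)}+p_j\|x_j\|_{\Sigma^\star(0)}\leq p_ig_i+p_jg_j=g_a.
\]
Thus $q_a>0$. By \eqref{eq:q} and Proposition~\ref{prop:path}(iv), as $r\to\infty$,
\[
 r^2\sum_lq_lw_l^\star(r)=\ip{gg^\top-\Sigma^\star(0)}{r^2\Lambda^\star(r)}\to\sum_l\pi_lq_l>0.
\]
By monotonicity, $\sum_lq_lw_l^\star(r)>0$ for every $r>0$. Any sufficiently small $r_0$ has the stated properties.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}: Wald inference}

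\subsection{Proof of Theorem~\ref{thm:failure}}\label{app:failure}

In the next two lemmas, we use the laws \eqref{eq:instance} and allow $b=b_T$ to be any bounded sequence with $b_T\geq2\eta$.

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence with the following property. There are a bounded variable $R\geq0$, a vector $Z\in\R^d$ and a random linear form $\xi$ on $N$, where $Z$ and $\xi$ have sub-Gaussian tails, such that
\[
 \cL_k=\exp\{\xi(k)-k^\top\Lambda^\star(R)k/2\}
\]
has mean one for each $k\in N$. For $u\notin N^\perp$, the law of $(R_T,W_T(u))$ under $\Prob_k$ converges to the law of
\[
 \Bigl(R,\ \frac{u^\top(Z-k)}{\|u\|_{\Sigma^\star(R)}}\Bigr)
\]
under the measure with density $\cL_k$. On $\{R=0\}$, we have $Z\in N$ and $\xi(k)=k^\top AZ$.
\end{lemma}

\begin{proof}
\emph{Tightness.} Work under $\Prob_0$, and put $M_t=m_t/\eta$ and $Z_T=\Sigma_TM_T$. Then $M_t=\sum_aU_{a,n_{a,t}}x_a$, where $U_{a,n}$ is a symmetric walk with steps $\pm\sqrt{\omega_a}$. By the maximal Hoeffding inequality on dyadic blocks,
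\[
 Y_T=\max_a\sup_n\frac{|U_{a,n}|}{(1+n\omega_a)^{3/4}}
\]
has sub-Gaussian tails uniformly in $T$. On $\cE_T$, apply \eqref{eq:order} at $(T,R_T)$. It bounds $|U_{a,n_{a,T}}|$ by $CY_T$ if $g_a>0$, and by $CY_TR_T^{-3/2}$ if $g_a=0$. Hence, when $g_a=0$,
\[
 |x_a^\top Z_T|\leq\|x_a\|_{\Sigma_T}\|M_T\|_{\Sigma_T}\lesssim R_T^{1/2}Y_T.
\]
Write $Z_T=Z'+Z''$ with $Z'\in N$ and $Z''\in N^\perp$. We have shown that $\|Z''\|\lesssim R_T^{1/2}Y_T$. For $k\in N$, we have $\|\Lambda_Tk\|\lesssim\|k\|$ and $|k^\top M_T|\lesssim\|k\|Y_T$. Therefore
\begin{equation}\label{eq:score}
 k^\top M_T=k^\top\Lambda_TZ'+O(\|k\|R_T^{1/2}Y_T).
\end{equation}
Taking $k=Z'$ and using $\Lambda_T\succeq I_d/C$ gives $\|Z_T\|\lesssim Y_T$.

\emph{The limit under $\Prob_0$.} For $k\in N$, we claim that
\begin{equation}\label{eq:terminal}
 \Sigma_T-\Sigma^\star(R_T)\pto0,\qquad k^\top\{\Lambda_T-\Lambda^\star(R_T)\}k\pto0.
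\end{equation}
Proposition~\ref{prop:track} gives both statements with $(\tau(r),r)$ in place of $(T,R_T)$, for each fixed $r>0$ and for $r=1/c$. The functions $\Sigma^\star(r)$ and $k^\top\Lambda^\star(r)k$ are continuous on $[0,\infty)$, and $\Lambda_t$ is increasing. Sandwiching $R_T$ between points of a fine grid proves \eqref{eq:terminal}.

Pass to a subsequence on which $R_T$, $Z_T$, $Y_T$ and the form $k\mapsto k^\top M_T$ converge jointly. The assertions on $\{R=0\}$ follow from the bound on $Z''$, \eqref{eq:score} and \eqref{eq:terminal}.

\emph{Change of measure.} The likelihood ratio of $\Prob_k$ to $\Prob_0$ for the observed data is $\prod_{t\leq T}(1+y_t)$, where $y_t=k^\top(M_t-M_{t-1})$. The squares $y_t^2\lesssim c/T$ are predictable and sum to $k^\top\Lambda_Tk$, which is bounded on $\cE_T$. The logarithm of the ratio is thus $k^\top M_T-k^\top\Lambda_Tk/2+\op(1)$.

Stop the product when $\sum y_t^2$ exceeds this bound. The stopped product has mean one and bounded second moment, and it equals the original product on $\cE_T$. Hence $\E\cL_k=1$. By Le Cam's lemmas \cite[Lemma~6.4 and Theorem~6.6]{vdV}, $\Prob_k$ is contiguous to $\Prob_0$ on the observed data, and its limit laws are obtained by weighting with $\cL_k$. Finally, \eqref{eq:oracle} and \eqref{eq:terminal} show that the Wald statistic centered at the parameter of $\Prob_k$ equals $u^\top(Z_T-k)/\|u\|_{\Sigma^\star(R_T)}+\op(1)$.
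\end{proof}

For such a limit, define
\[
 f_k(u)=\E\Bigl[\cL_k\cos\frac{u^\top(Z-k)}{\|u\|_{\Sigma^\star(R)}}\Bigr]=\lim_T\E_k\cos W_T(u).
\]
The matrix $\Sigma^\star(R)$ is bounded and dominates $\Sigma^\star(0)$, and $Z,\xi$ have all exponential moments. Thus $f_k(u)$ is jointly continuous. Near each real $u\notin N^\perp$, the integrand extends holomorphically in $u$ with an integrable bound, so $f_k$ is real analytic on $\R^d\setminus N^\perp$. This set is connected because $\dim N=2$. A limit whose absolute value has the law of $|N(0,1)|$ must have $f_k(u)=\exp(-1/2)$.

\begin{lemma}\label{lem:nonconstant}
If $b_T\to0$, then $f_k(u)\neq\exp(-1/2)$ for some $k\in N$ and $u\notin N^\perp$.
\end{lemma}

\begin{proof}
Put $\Psi(k)=\E[\cL_k;R=0]$.

\emph{The function $\Psi$ is not constant.} For fixed $y\in\R$, the laws $\Prob_{-yg}$ satisfy \eqref{eq:local} with $\Delta(1+y\eta)$ in place of $\Delta$ and with no perturbation. Use this value to define $w$ and $\tau$. The constant in Proposition~\ref{prop:track} then does not depend on $y$. By \eqref{eq:q}, $\sum_aq_aw_{a,t}$ is a linear function of $\Lambda_t$. Hence there is $C_0>0$, independent of $y$, such that
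\[
 \Bigl|\sum_aq_aw_{a,\tau(r_0)}-Q\Bigr|\leq C_0Q\eta
\]
with probability at least $3/4-o(1)$.

Fix $0<r\leq r_0$. By Propositions~\ref{prop:track} and~\ref{prop:abandon}, \eqref{eq:oracle}, \eqref{eq:index} and the monotonicity of $\Sigma_t$, with probability tending to one every arm with $q_a>0$ has negative normalized index between $\tau(r_0)$ and $\tau(r)$. These arms are therefore not pulled in that period. Since $b_T\to0$, \eqref{eq:budget} and \eqref{eq:instance} give
\[
 |\tau(r)/T-1+2y\eta|\leq\{C_0+o(1)\}\eta
\]
with probability at least $3/4-o(1)$. For $y=C_0$, this implies $\tau(r)<T$, and so $R_T\leq2r$ in the original normalization. As $r$ is arbitrary, $\Psi(-C_0g)\geq3/4$. For $y=-C_0$ and $r=r_0$, it implies $R_T\geq r_0/2$. Hence $\Psi(C_0g)\leq1/4$.

\emph{Gaussian limits would make $\Psi$ constant.} Suppose that $f_k(u)=\exp(-1/2)$ for all $k$ and $u$. Identify $N$ with $\R^2$ using the inner product $k\cdot k'=k^\top Ak'$ and its norm $|k|$. Fix a nonzero $u_0\in N^\perp$. For a unit vector $h\in N$, take $u=u_0+\beta Ah$ and let $\beta\downarrow0$. On $\{R>0\}$, the statistic converges to a value that does not involve $h$. On $\{R=0\}$, it equals $h\cdot(Z-k)$, by \eqref{eq:A}. Consequently,
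\begin{equation}\label{eq:direction}
 \E[\cL_k\cos\{h\cdot(Z-k)\};R=0]\quad\text{does not depend on }h.
\end{equation}

Define a measure on $N$ by $\nu(dz)=\exp(|z|^2/2)\Prob(Z\in dz,R=0)$. On $\{R=0\}$, we have $\cL_k=\exp(k\cdot Z-|k|^2/2)$, so
\[
 \Psi(k)=\int\exp(-|z-k|^2/2)\,\nu(dz)\leq1.
\]
In particular, $\nu$ gives uniformly bounded mass to unit balls and is a tempered distribution. The expression in \eqref{eq:direction} is $(\nu*\chi_h)(k)$, where $\chi_h(z)=\cos(h\cdot z)\exp(-|z|^2/2)$. Up to a constant independent of $h$, the Fourier transform of $\chi_h$ at $\zeta$ is $\exp(-|\zeta|^2/2)\cosh(h\cdot\zeta)$. At any $\zeta\neq0$, it takes different values for $h$ parallel and $h$ perpendicular to $\zeta$. The Fourier transform of $\nu$ is therefore supported at the origin. Hence $\nu$ has a polynomial density, and $\Psi$ is a bounded polynomial. This contradicts the first part of the proof.
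\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Fix a constant $b>0$. Suppose that some limit in Lemma~\ref{lem:limit} has $f_k(u)\neq\exp(-1/2)$ for one pair $(k,u)$. By analyticity, the same holds for this $k$ and almost every $u$, which proves the assertion for $b$. Otherwise, $\E_k\cos W_T(u)\to\exp(-1/2)$ along the full sequence, for every $k\in N$ and $u\notin N^\perp$.

Suppose that the second alternative holds for constants $b_j\downarrow0$. Enumerate a countable dense set of pairs $(k,u)$. Choose increasing horizons $T_j$ so that $b_j\geq2c_{T_j}^{-1/2}$ and, with $b=b_j$, the first $j$ expectations are within $1/j$ of $\exp(-1/2)$. Apply Lemma~\ref{lem:limit} along these horizons with $b_{T_j}=b_j$. By continuity, the limit has $f_k(u)=\exp(-1/2)$ everywhere, contrary to Lemma~\ref{lem:nonconstant}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

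\begin{proof}
Let $\tau^\star(r)=(c/\Delta^2)\sum_a\sigma_a^2w_a^\star(r)$. This function is continuous. Since $\sum_aw_a^\star(r)\asymp r^{-2}$, it satisfies $T\sigma_{\min}^2/r^2\lesssim\tau^\star(r)\lesssim T/r^2$. Choose $r_T$ with $\tau^\star(r_T)=T$. Then $\sigma_{\min}\lesssim r_T\lesssim1$.

Choose $\gamma_T\to0$ with $\gamma_T\sigma_{\min}^2/(\eta\log c)\to\infty$. Put $h_T=\gamma_TT\sigma_{\min}^2/r_T^2=o(T)$, and choose $r_\pm$ with $\tau^\star(r_\pm)=T\pm h_T$. All weights move in the same direction, so
\[
 \sum_a|w_a^\star(r_\pm)-w_a^\star(r_T)|\lesssim\gamma_T/r_T^2.
\]
It follows that $r_\pm\asymp r_T$. We also have
\begin{equation}\label{eq:nearby}
 (r_T+g_a)^2|w_a^\star(r_\pm)-w_a^\star(r_T)|\to0.
\end{equation}
This is immediate if $g_a=0$, or along subsequences on which $r_T$ is bounded away from zero. If $g_a>0$ and $r_T\to0$, both weights tend to $w_a^\star(0)$.

By linear independence, the weights are linear functions of the information matrix. Proposition~\ref{prop:track} therefore gives
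\[
 |\tau(r_\pm)-\tau^\star(r_\pm)|\lesssim Tr_T^{-2}\delta(r_\pm)=\Op(Tr_T^{-2}\eta\log c)=\op(h_T).
\]
With probability tending to one, $\Lambda_{\tau(r_-)}\preceq\Lambda_T\preceq\Lambda_{\tau(r_+)}$. Since $\delta(r_\pm)\pto0$, \eqref{eq:nearby} proves the first assertion.

The vector $\Lambda^\star(r_T)^{-1/2}m_T/\eta$ is the terminal value of a martingale whose predictable covariance tends to $I_d$ in probability and whose increments are $O(c/\sqrt T)$. It converges to $N(0,I_d)$ by the martingale central limit theorem \cite[Chapter~3]{HH}. By \eqref{eq:oracle} and the first assertion, $W_T(u)$ is its inner product with the deterministic unit vector $\Lambda^\star(r_T)^{-1/2}u/\|u\|_{\Sigma^\star(r_T)}$, up to an error that is $\op(1)$ uniformly in $u$. Thus $W_T(u_T)\dto N(0,1)$ for every deterministic sequence $u_T\neq0$, which is the second assertion.
\end{proof}

\section{Proofs for Section~\ref{sec:length}: Interval lengths}\label{app:length}

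Work under $\Prob_0$, and define
\[
 S_t=\sum_a\frac{x_an_{a,t}}{\sigma_a^2}\bigl(\bar X_{a,n_{a,t}}-\tfrac12\bigr),\qquad
 I_t=\sum_a\frac{x_a^2n_{a,t}}{\sigma_a^2},\qquad F_t=\hat V_t\hat\theta_t-z\hat V_t^{1/2}.
\]
The martingale $S_t$ has symmetric steps $\pm T^{1/10}$ on arm 1 and $\pm2x_2$ on arm 2, and $I_t$ is the sum of their squares. Extend both processes beyond $T$ by pulling arm 1. Before then, the policy selects arm 2 if $F_t>0$ and arm 1 if $F_t<0$. Let $U_n$ be the contribution of the first $n$ arm-2 rewards to $S$.

With probability tending to one, $|\bar X_{a,n}-\frac12|\leq2\sigma_a\sqrt{\log T/n}$ for both arms and all $n\leq T$. We work on this event. Since $\hat\sigma_{a,n}^2=\sigma_a^2-(\bar X_{a,n}-\frac12)^2$, treating $n\leq8c/\sigma_a^2$ and $n>8c/\sigma_a^2$ separately gives $|\hat\lambda_a(n)-n/\sigma_a^2|\lesssim c/\sigma_a^4$. Hence
\begin{equation}\label{eq:F}
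 |\hat V_t-I_t|\lesssim cT^{2/5},\qquad |F_t-(S_t-z\sqrt{I_t})|\leq T^{1/3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:length}(i)}

\begin{proof}
\emph{Step 1: the overshoot.} Just after any arm-1 pull, \eqref{eq:F} gives $S_t-z\sqrt{I_t}\leq2T^{1/3}$. Until the next one, this quantity can increase only through increments of $U$. Therefore
\begin{equation}\label{eq:overshoot}
 \max_{t\leq T}(S_t-z\sqrt{I_t})\leq2T^{1/3}+2\max_{n\leq T}|U_n|=\Op(\sqrt T).
\end{equation}

\emph{Step 2: a lower bound on the information.} For $y\geq T/z$, Doob's inequality gives
\[
 \Prob_0\Bigl(\max_{t:I_t\leq2y}|S_t|>z\sqrt y/2\Bigr)\lesssim z^{-2}.
\]
The range $[T/z,z^4T]$ has $O(\log z)$ dyadic blocks. With probability tending to one, arm 2 is thus not selected while $I_t$ lies in this range. Before $I_t$ exceeds $z^4T$, there are then $O(T/z)$ pulls of arm 2 and $O(z^4T^{4/5})$ pulls of arm 1. So this happens within $o(T)$ rounds. In particular, $I_T\geq z^4T$ and $n_{1,T}\sigma_1^2\geq T^{3/5}$.

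\emph{Step 3: an upper bound on the information.} Embed $S_t=B(\varrho_t)$ in a Brownian motion by successive exits from symmetric intervals. Each exit time has conditional mean $I_t-I_{t-1}$ and conditional variance at most $T^{1/5}(I_t-I_{t-1})$. Hence $\max_{t:I_t\leq T^{1.19}}|\varrho_t-I_t|=\Op(T^{0.7})$. Between exit times, $B$ stays within $T^{1/10}$ of $S_t$.

The Darling--Erd\H{o}s theorem \cite{DE} implies that $\sup_{1\leq y\leq Y}B(y)/\sqrt y-\sqrt{2\log\log Y}\pto0$ as $Y\to\infty$. Apply it, after scaling, to $[T^{1.1},T^{1.18}]$. With probability tending to one, some $t$ satisfies $T^{1.1}/2\leq I_t\leq2T^{1.18}$ and $S_t\geq(z+\frac12)\sqrt{I_t}$. By \eqref{eq:overshoot}, this $t$ exceeds $T$. Thus $n_{1,T}\leq2T^{0.98}$ and $n_{2,T}/T\pto1$.

\emph{Step 4: the final round.} A block of arm-1 pulls between two arm-2 pulls starts with $F\leq0$ and ends with $F\geq0$, so it does not decrease $F$. For $n\geq T/2$, we have $\hat\lambda_2(n)=4n/\{1-(2\bar X_{2,n}-1)^2\}$, whose increments are $4+o(1)$. By Step 2, the arm-2 pulls at these counts increase $z\hat V^{1/2}$ by $O(\sqrt T/z)$ in total. Their contributions to $\hat V\hat\theta$ telescope to an increment of $U$, with error $O(c)$. Since $F\geq0$ before each of them, the value of $F$ just after the last arm-2 pull is at least
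\[
 U_{n_{2,T}}-\min_{T/2\leq j\leq n_{2,T}}U_j-\op(\sqrt T).
\]
By Donsker's theorem and Step 3, this bound divided by $\sqrt T$ converges in distribution to $2\{B(1)-\min_{[1/2,1]}B\}$, which is positive almost surely. If $F>0$ after the last arm-2 pull, that pull must be in round $T$. Thus $\Prob_0(F_T>0)\to1$. Together with \eqref{eq:F}, \eqref{eq:overshoot} and Step 2, this gives
\begin{equation}\label{eq:pinned}
 W_T(1)=z+\Op(z^{-2}),\qquad S_T/\sqrt{I_T}=z+\Op(z^{-2}).
\end{equation}
This proves part (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}(ii)}

\begin{proof}
Let $\beta=z\exp(-z^2/2)/\sqrt{2\pi}$, and let $\Pi$ have density $\beta T^{\beta/2}\theta^{\beta-1}$ on $(0,T^{-1/2}]$. The likelihood ratio after $t$ rounds is
\[
 \cL_t(\theta)=\prod_{j\leq t}\{1+\theta(S_j-S_{j-1})\}
 =\exp\bigl[\theta S_t-\{1+O(T^{-2/5})\}\theta^2I_t/2\bigr].
\]
Put $\bar\cL_t=\int\cL_t\,d\Pi$ and $\Upsilon_t=(T/I_t)^{\beta/2}$. Substituting $y=\theta\sqrt{I_t}$ gives
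\begin{equation}\label{eq:mixture}
 \bar\cL_t=\Upsilon_t\int_0^{\sqrt{I_t/T}}\beta y^{\beta-1}
 \exp\bigl[yS_t/\sqrt{I_t}-\{1+O(T^{-2/5})\}y^2/2\bigr]\,dy.
\end{equation}
Suppose that $I_t\geq z^4T$ and $S_t/\sqrt{I_t}=z+o(1/z)$. The integral over $\mathcal A_0=(0,z^{-2}]$ is then $z^{-2\beta}\{1+o(1)\}=1+o(1)$. Over $\mathcal A_1=[z-\sqrt z,z+\sqrt z]$, it is $(\beta/z)\sqrt{2\pi}\exp(z^2/2)\{1+o(1)\}=1+o(1)$. The remaining part is $O(z^3e^{-z/4})$. By \eqref{eq:pinned}, we conclude that $\bar\cL_T=2\Upsilon_T+\op(1)$. Note that $\Upsilon_T\leq1$.

We next show that $\Prob_0(\max_{t\leq T}\bar\cL_t\leq3)\to1$. When $I_t\geq z^4T$, this follows from \eqref{eq:overshoot} and the preceding calculation. When $I_t<z^4T$, split the mixture at $\theta=z^{-4}T^{-1/2}$. The lower part is at most $1+\op(1)$ uniformly, because $\max_{t:I_t<z^4T}|S_t|=\Op(z^2\sqrt T)$. The upper part is a nonnegative martingale with mean $1-z^{-4\beta}\to0$, so its maximum is $\op(1)$.

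Stop $\bar\cL_t$ when it first exceeds $3$. The stopped martingale is bounded by $6$, has mean one, and equals $2\Upsilon_T+\op(1)$ at round $T$. Hence $\E_0\Upsilon_T\to1/2$.

Let $\mathcal S_T$ be the event that $C_T$ is shorter than $(1-\gamma)z\hat s_T(1)$. By \eqref{eq:F}, $\hat s_T(1)\sqrt{I_T}\pto1$. On $\mathcal S_T$, outside an event of vanishing probability, $\sqrt{I_T}\,C_T$ must miss one of $\mathcal A_0$ and $\mathcal A_1$. Each of these sets contributes $\Upsilon_T+\op(1)$ to \eqref{eq:mixture}. Therefore
\begin{align*}
 \alpha+o(1)\geq\int\Prob_\theta(\theta\notin C_T)\,\Pi(d\theta)
 &=\E_0\int_{\theta\notin C_T}\cL_T(\theta)\,\Pi(d\theta)\\
 &\geq\E_0[\Upsilon_T;\mathcal S_T]-o(1)\geq\tfrac12-\Prob_0(\mathcal S_T^c)-o(1).
\end{align*}
This proves part (ii).
\end{proof}

\end{document}
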